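# Limits of quadratic decision rules for disjoint quadratic optimization over centrally symmetric sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bomze and Gabl bound disjoint quadratic optimization problems over $\mathcal X\times\mathcal Y$ by an adjustable robust problem. They use a quadratic decision rule for the multipliers of the polytope $\mathcal Y$, an affine rule for the multipliers of a convex term, and an exact conic reformulation over $\mathcal X$. We study the worst case of this scheme for every origin-symmetric convex body $\mathcal X\subset\mathbb R^n$, with no quadratic term in the first variable and no limit on the size of $\mathcal Y$. For bilinear objectives, the worst-case ratio of quadratic rules lies between $\sqrt n-2$ and $\sqrt n$, whatever the shape of $\mathcal X$. It exceeds $\sqrt n-4$ for cubic rules and is at least $\sqrt n/k$ in degree $k$. With the convex term, on instances whose objective vanishes identically at some point of $\mathcal Y$, the ratio is exactly $n^2$, the same as for purely affine rules. A semidefinite bound with a quadratic rule for the convex term reduces it to at most $n$, which is asymptotically optimal among quadratic rules.

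**Keywords** Adjustable robust optimization · Quadratic optimization · Decision rules · Copositivity · John ellipsoid

## 1 Introduction and outline

This text examines how far the adjustable robust bound of Bomze and Gabl (2021) can be improved. We first recall the bound and the relevant literature, and then summarize the results.

### 1.1 Disjoint quadratic optimization

Let $\mathcal X\subset\mathbb R^n$ be a *symmetric body*, that is, a compact convex set with nonempty interior and $\mathcal X=-\mathcal X$. Boxes, ellipsoids and two-sided budget sets are examples. Let $\mathcal Y=\{\mathbf y\in\mathbb R^{n_2}_+:\mathsf F\mathbf y=\mathbf d\}$ be bounded and contain a strictly positive point. For $\mathsf Q\in\mathbb R^{n\times n_2}$ and $\mathsf G\in\mathbb R^{r\times n_2}$ consider

$$
\mathrm{opt}:=\min_{\mathbf x\in\mathcal X,\ \mathbf y\in\mathcal Y}\ \mathbf x^\top\mathsf Q\mathbf y+\|\mathsf G\mathbf y\|^2. \tag{1}
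$$

An instance is *bilinear* if $\mathsf G=\mathsf O$. It is *centered* if $\mathsf Q\mathbf y_0=\mathbf o$ and $\mathsf G\mathbf y_0=\mathbf o$ for some $\mathbf y_0\in\mathcal Y$. Either condition gives $\mathrm{opt}\le0$ and excludes additive constants, which would make ratios meaningless.

Bomze and Gabl also allow a quadratic term in $\mathbf x$. Our hard instances belong to their class, but our guarantees are claimed only for (1).

### 1.2 Decision rules

Dualizing the minimization over $\mathbf y$ turns (1) into an adjustable robust problem with uncertainty set $\mathcal X$. This is due to Zhen et al. (2022) in the bilinear case and to Bomze and Gabl (2021, Theorem 18) in general. Restricting the multipliers to polynomial maps yields the lower bounds

$$
b_{k,\ell}:=\sup\left\{\tau:\ 
\begin{aligned}
&\deg\mathbf z\le k,\quad \deg\mathbf w\le\ell,\\
&\mathbf d^\top\mathbf z(\mathbf x)-\tfrac14\|\mathbf w(\mathbf x)\|^2\ge\tau&&\forall\mathbf x\in\mathcal X,\\
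&\mathsf F^\top\mathbf z(\mathbf x)+\mathsf G^\top\mathbf w(\mathbf x)\le\mathsf Q^\top\mathbf x&&\forall\mathbf x\in\mathcal X
\end{aligned}\right\}. \tag{2}
$$

We write $k=\infty$ if $\mathbf z$ may be any function. For bilinear instances $\mathbf w$ is superfluous, and we write $b_k$.

The conic program in Bomze and Gabl (2021, Theorem 19) implements the choice $(k,\ell)=(2,1)$ through an exact conic reformulation of quadratic optimization over $\mathcal X$. Its value never exceeds $b_{2,1}$, and the two agree under dual attainability. Their experiments show that quadratic rules often beat affine ones. They leave open the construction of hard instances.

### 1.3 Worst-case ratios

For fixed $\mathcal X$ define

$$
R_k(\mathcal X):=\sup_{\text{bilinear}}\frac{b_k}{\mathrm{opt}},\qquad
R_{k,\ell}(\mathcal X):=\sup_{\text{centered}}\frac{b_{k,\ell}}{\mathrm{opt}}.
$$

The suprema run over all data $(\mathsf F,\mathbf d,\mathsf Q,\mathsf G)$ of the indicated type, of any size, with $\mathrm{opt}<0$.

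Affine rules were introduced by Ben-Tal et al. (2004). Their worst case has been studied for covering problems by Bertsimas and Goyal (2012) and Bertsimas and Bidkhori (2015). El Housni et al. (2021) give guarantees for linear relaxations of bilinear packing problems. For quadratic and polynomial rules there are conic formulations and numerical studies (Bertsimas et al. 2011; Xu and Hanasusanto 2019; Woolnough et al. 2021). We know of no earlier lower bound for such rules that holds on every symmetric set.

The numbers $n$ and $\sqrt n$ are familiar from Banach space theory. They are the nuclear norm and the 2-summing norm of the identity on any $n$-dimensional space; see Garling and Gordon (1971) for the latter, and Passer et al. (2018) for related constants in matrix convexity. Our computation for affine rules and our upper bound for quadratic rules adapt those classical arguments. The classical lower bound, however, uses positive-semidefinite forms. An exact copositive reformulation also admits indefinite quadratics that are nonnegative only on $\mathcal X$, and these need a different argument.

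### Contribution

All statements below hold for every symmetric body $\mathcal X\subset\mathbb R^n$.

- In Sect. 3 we express both ratios through one geometric quantity. In particular, $R_{k,\ell}(\mathcal X)=R_\ell(\mathcal X)^2$ for $k\ge\ell\ge1$ (see Theorem 5).
- In Sect. 4 we deduce that $R_{2,1}(\mathcal X)=n^2$. As long as $\mathbf w$ is affine, even a fully adjustable $\mathbf z$ leaves this value unchanged (see Theorem 7).
- Also in Sect. 4 we prove our main result, $\sqrt n-2<R_2(\mathcal X)\le\sqrt n$, together with $R_3(\mathcal X)>\sqrt n-4$ (see Theorem 9). The ball has $R_2=\sqrt n$ and the cross-polytope has $R_2=\sqrt n-1+o(1)$, so an additive constant is unavoidable.
- In Sect. 5 we show that $R_k(\mathcal X)\ge\sqrt n/k$ (see Theorem 11). We also give weaker lower bounds for instances with polynomially many variables (see Theorem 12).
- In Sect. 6 we give a semidefinite bound with ratio at most $\sqrt n$ on bilinear and at most $n$ on centered instances (see Theorem 13). It uses only the smallest ellipsoid containing $\mathcal X$.

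## 2 Notation and preliminaries

We write $[1:m]=\{1,\dots,m\}$. The identity matrix is $\mathsf E_n$, with columns $\mathbf e_i$. The all-ones vector is $\mathbf e$, the zero vector is $\mathbf o$, and $\mathcal S^n_+$ is the positive-semidefinite cone. The Euclidean norm is $\|\cdot\|$, with unit ball $\mathcal B$, while $\|\cdot\|_{\mathcal X}$ is the norm with unit ball $\mathcal X$. The space of polynomials of degree at most $k$ on $\mathbb R^n$ is $\mathcal P_k$, and $\mathcal P_k^+$ consists of its members that are nonnegative on $\mathcal X$. We use $\Delta$ for the Laplacian and $\partial_{\mathbf v}$ for the derivative in direction $\mathbf v$.

Our quantities are invariant under invertible linear changes of $\mathbf x$. We therefore assume throughout that $\mathcal B$ is the ellipsoid of least volume containing $\mathcal X$.

**Theorem 1** *There are $m\le n(n+1)$ unit vectors $\mathbf u_i\in\mathcal X$ and weights $c_i>0$, occurring in pairs $\pm\mathbf u$ of equal weight, such that*

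$$
\sum_{i=1}^mc_i\mathbf u_i\mathbf u_i^\top=\mathsf E_n,\qquad\sum_{i=1}^mc_i=n. \tag{3}
$$

*Proof* See John (1948). □

Two facts about duality will be needed. First, if $(\tau,\mathbf z,\mathbf w)$ is feasible in (2), multiplying the last constraint by $\mathbf y$ gives

$$
\tau\le\mathbf x^\top\mathsf Q\mathbf y-\mathbf w(\mathbf x)^\top\mathsf G\mathbf y-\tfrac14\|\mathbf w(\mathbf x)\|^2\qquad\forall(\mathbf x,\mathbf y)\in\mathcal X\times\mathcal Y. \tag{4}
$$

Completing the square confirms $b_{k,\ell}\le\mathrm{opt}$.

Second, put $\varphi(\mathbf x):=\min_{\mathbf y\in\mathcal Y}\mathbf x^\top\mathsf Q\mathbf y+\|\mathsf G\mathbf y\|^2$. For every $\mathbf x\in\mathbb R^n$ there are vectors $\mathbf z,\mathbf w$ with

$$
\mathsf F^\top\mathbf z+\mathsf G^\top\mathbf w\le\mathsf Q^\top\mathbf x,\qquad \mathbf d^\top\mathbf z-\tfrac14\|\mathbf w\|^2=\varphi(\mathbf x). \tag{5}
$$

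Indeed, take a minimizer $\mathbf y^*$ and set $\mathbf w=-2\mathsf G\mathbf y^*$. Then $\mathbf y^*$ minimizes $(\mathsf Q^\top\mathbf x-\mathsf G^\top\mathbf w)^\top\mathbf y$ over $\mathcal Y$, and linear programming duality supplies $\mathbf z$.

## 3 Decision rules and polynomial decompositions

A *decomposition of degree $k$* is a finite family of polynomials $p_j\in\mathcal P_k^+$ and points $\mathbf v_j\in\mathcal X$ such that

$$
\sum_jp_j(\mathbf x)\,\mathbf v_j=\mathbf x\qquad\text{identically in }\mathbf x. \tag{6}
$$

Its *cost* is $\max_{\mathbf x\in\mathcal X}\sum_jp_j(\mathbf x)$. Taking $\|\mathbf x\|_{\mathcal X}=1$ shows that the cost is at least $1$. Let $\gamma_k(\mathcal X)$ be the infimum of these costs.

Decompositions give decision rules by averaging pointwise optimal multipliers. Similar averaging underlies multipolar rules (Ben-Ameur et al. 2018) and the polynomial kernel method (Fang and Fawzi 2021).

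**Lemma 2** *Suppose there is a decomposition of degree $k$ and cost $\gamma$. Then $b_k\ge\gamma\,\mathrm{opt}$ for bilinear instances, and $b_{k,k}\ge\gamma^2\,\mathrm{opt}$ for centered instances.*

*Proof* Put $\pi_j=p_j/\gamma$, and add $\pi_0=1-\sum_{j\ge1}\pi_j$ with $\mathbf v_0=\mathbf o$. The $\pi_j$ lie in $\mathcal P_k^+$, sum to one, and satisfy $\sum_j\pi_j(\mathbf x)\gamma\mathbf v_j=\mathbf x$. Choose $(\mathbf z_j,\mathbf w_j)$ satisfying (5) at $\gamma\mathbf v_j$, and define

$$
\mathbf z(\mathbf x)=\sum_j\pi_j(\mathbf x)\mathbf z_j,\qquad\mathbf w(\mathbf x)=\sum_j\pi_j(\mathbf x)\mathbf w_j. \tag{7}
$$

By convexity of $\|\cdot\|^2$, these rules are feasible in (2) with $\tau=\min_j\varphi(\gamma\mathbf v_j)$.

In the bilinear case, $\varphi(\gamma\mathbf v_j)=\gamma\varphi(\mathbf v_j)\ge\gamma\,\mathrm{opt}$. In the centered case, let $\mathbf y\in\mathcal Y$ and $\mathbf y'=\mathbf y_0+(\mathbf y-\mathbf y_0)/\gamma\in\mathcal Y$. Then

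$$
\gamma\mathbf v_j^\top\mathsf Q\mathbf y+\|\mathsf G\mathbf y\|^2=\gamma^2\left(\mathbf v_j^\top\mathsf Q\mathbf y'+\|\mathsf G\mathbf y'\|^2\right)\ge\gamma^2\,\mathrm{opt}.\qquad\square
$$

For the converse, call a finite set $\mathcal V=-\mathcal V\subset\mathcal X$ an *$a$-approximation* if $\mathcal X\subseteq a\operatorname{conv}\mathcal V$. Let $N=|\mathcal V|$, and let $\mathsf V\in\mathbb R^{n\times N}$ have the elements of $\mathcal V$ as columns. Then $\mathsf V$ has rank $n$ and $\mathsf V\mathbf e=\mathbf o$. Every $\mathbf x\in\mathcal X$ can be written as

$$
\mathbf x=\mathsf V\boldsymbol\alpha,\qquad\boldsymbol\alpha\ge\mathbf o,\qquad\mathbf e^\top\boldsymbol\alpha\le a. \tag{8}
$$

**Lemma 3** *Every $a$-approximation yields a bilinear instance with $n_2=N$, $-a\le\mathrm{opt}<0$, and $b_k\le-\gamma_k(\mathcal X)$ for all integers $k\ge1$.*

*Proof* Choose $\mathsf F$ with kernel equal to the range of $\mathsf V^\top$. Put $\mathbf d=\mathsf F\mathbf e$ and $\mathsf Q=(\mathsf V\mathsf V^\top)^{-1}\mathsf V$. Then $\mathcal Y$ consists of the nonnegative vectors $\mathbf y=\mathbf e+\mathsf V^\top\mathbf s$ with $\mathbf s\in\mathbb R^n$. It contains $\mathbf e$, and it is bounded because $\mathcal V=-\mathcal V$.

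The objective equals $\mathbf x^\top\mathbf s$. By (8) it is $\boldsymbol\alpha^\top(\mathbf y-\mathbf e)\ge-a$. All small $\mathbf s$ are feasible, so $\mathrm{opt}<0$.

Let $(\tau,\mathbf z)$ be feasible in (2). The entries of $\mathbf p(\mathbf x):=\mathsf Q^\top\mathbf x-\mathsf F^\top\mathbf z(\mathbf x)$ lie in $\mathcal P_k^+$. Moreover,

$$
\mathsf V\mathbf p(\mathbf x)=\mathbf x,\qquad\mathbf e^\top\mathbf p(\mathbf x)=-\mathbf d^\top\mathbf z(\mathbf x)\le-\tau\quad\text{on }\mathcal X.
$$

Hence $\gamma_k(\mathcal X)\le-\tau$. □

The next construction moves the constraints of this instance into the convex term. Their multipliers then become part of $\mathbf w$.

**Lemma 4** *Let $\ell\ge1$ and $\varepsilon>0$. Every $a$-approximation yields a centered instance with $n_2=2(N+2n+1)$, in which $\mathcal Y$ is a box written with slack variables, such that*

$$
-a^2(1+\varepsilon)\le\mathrm{opt}<0,\qquad b_{\infty,\ell}\le-\gamma_\ell(\mathcal X)^2+\varepsilon.
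$$

*Proof* Fix $K>0$ with $1/(4K^2)\le\varepsilon$. For $M>0$ consider the objective

$$
\mathbf x^\top\mathbf s+\tfrac14\sigma^2+K^2\|\boldsymbol\delta\|^2,\qquad\boldsymbol\delta:=\sigma\mathbf e+\mathsf V^\top\mathbf s-\mathbf q,
$$

where $\mathbf s=\mathbf s^+-\mathbf s^-$ and all entries of $(\mathbf s^+,\mathbf s^-,\sigma,\mathbf q)\in\mathbb R^{2n+1+N}$ lie in $[0,M]$. Adding slack variables gives an instance of (1) with $\mathsf G\mathbf y=(\sigma/2,K\boldsymbol\delta)$. It is centered at the origin of the box.

By (8), $\mathbf x^\top\mathbf s=\boldsymbol\alpha^\top(\boldsymbol\delta+\mathbf q-\sigma\mathbf e)\ge\boldsymbol\alpha^\top\boldsymbol\delta-a\sigma$. Minimizing over $\sigma$ and $\boldsymbol\delta$ separately gives $\mathrm{opt}\ge-a^2-a^2/(4K^2)$.

To see that $\mathrm{opt}<0$, take $\mathbf x\in\mathcal X\setminus\{\mathbf o\}$ and a small $\theta>0$. Set $\mathbf s=-\theta\mathbf x$, $\sigma=\theta\|\mathsf V^\top\mathbf x\|_\infty$ and $\mathbf q=\sigma\mathbf e+\mathsf V^\top\mathbf s$. The objective is then $-\theta\|\mathbf x\|^2+O(\theta^2)$.

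It remains to prove $\limsup_{M\to\infty}b_{\infty,\ell}\le-\gamma_\ell(\mathcal X)^2$. Suppose a fixed $\tau$ is feasible in (2) along a sequence $M\to\infty$, with rules $\mathbf w^M$. At the origin of the box, (4) gives $\|\mathbf w^M\|^2\le-4\tau$ on $\mathcal X$. Since $\mathcal P_\ell$ has finite dimension and $\mathcal X$ has interior points, a subsequence converges coefficientwise. Write the limit as $(w_0,\mathbf p/K)$. Passing to the limit in (4) and dropping a nonpositive term, we obtain

$$
\tau\le(\mathbf x-\mathsf V\mathbf p(\mathbf x))^\top\mathbf s-\left(\tfrac12w_0(\mathbf x)+\mathbf e^\top\mathbf p(\mathbf x)\right)\sigma+\mathbf p(\mathbf x)^\top\mathbf q-\tfrac14w_0(\mathbf x)^2
$$

for all $\mathbf x\in\mathcal X$, $\mathbf s\in\mathbb R^n$, $\sigma\ge0$ and $\mathbf q\ge\mathbf o$. This forces $\mathsf V\mathbf p(\mathbf x)=\mathbf x$, $\mathbf p\ge\mathbf o$ and $-w_0/2\ge\mathbf e^\top\mathbf p$ on $\mathcal X$. Thus $\mathbf p$ defines a decomposition of degree $\ell$, and

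$$
\tau\le-\max_{\mathcal X}(\mathbf e^\top\mathbf p)^2\le-\gamma_\ell(\mathcal X)^2.\qquad\square
$$

**Theorem 5** *For every symmetric body $\mathcal X$, every integer $\ell\ge1$ and every $k$ with $\ell\le k\le\infty$,*

$$
R_\ell(\mathcal X)=\gamma_\ell(\mathcal X),\qquad R_{k,\ell}(\mathcal X)=\gamma_\ell(\mathcal X)^2.
$$

*Proof* We have $b_{\ell,\ell}\le b_{k,\ell}\le b_{\infty,\ell}$. Lemma 2 gives "$\le$". Lemmas 3 and 4 give "$\ge$", because $a$-approximations exist for every $a>1$. □

## 4 The worst case of affine, quadratic and cubic rules

### 4.1 A trace inequality and affine rules

All our lower bounds come from the following form of trace duality.

**Lemma 6** *Let $\mu:\mathcal P_k\to\mathbb R$ and $D:\mathcal P_k\to\mathbb R^n$ be linear. Suppose that $\mu(1)=1$, that $D$ maps each linear form $\mathbf b^\top\mathbf x$ to $\kappa\mathbf b$, and that*

$$
\mu(p)+\mathbf v^\top D(p)\ge0\qquad\forall p\in\mathcal P_k^+,\ \mathbf v\in\mathcal X. \tag{9}
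$$

*Then $\gamma_k(\mathcal X)\ge\kappa n$.*

*Proof* Take a decomposition of cost $\gamma$. Apply (9) to $\gamma-\sum_jp_j$ with $\mathbf v=\mathbf o$, and to each $p_j$ with $\mathbf v=-\mathbf v_j$. By (6),

$$
\gamma\ge\sum_j\mu(p_j)\ge\sum_j\mathbf v_j^\top D(p_j)=\sum_{i=1}^n\mathbf e_i^\top D(x_i)=\kappa n.\qquad\square
$$

**Theorem 7** *For every symmetric body $\mathcal X\subset\mathbb R^n$ we have $R_1(\mathcal X)=n$, and $R_{k,1}(\mathcal X)=n^2$ for $1\le k\le\infty$.*

*Proof* On $\mathcal P_1$ take $\mu(p)=p(\mathbf o)$ and $D(p)=\nabla p$. Then (9) reads $p(\mathbf v)\ge0$, so $\gamma_1\ge n$. By (3), the polynomials $c_i(1+\mathbf u_i^\top\mathbf x)$ and the points $\mathbf u_i$ form a decomposition of cost $n$. Now apply Theorem 5. □

### 4.2 Quadratic and cubic rules

Consider $p(\mathbf x)=c+\mathbf b^\top\mathbf x+\mathbf x^\top\mathsf C\mathbf x$. The inequality $p(t\mathbf v)\ge0$ has the form (9) except for the term $t^2\mathbf v^\top\mathsf C\mathbf v$. If $\mathsf C\in\mathcal S^n_+$, this term is at most $t^2\operatorname{trace}\mathsf C$, which does not depend on $\mathbf v$. For indefinite $\mathsf C$ that estimate fails.

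The next lemma shows that the same substitution is nevertheless valid when $t$ is slightly below $1/\sqrt n$. The idea is to contract the points $\mathbf u_i$ in direction $\mathbf v$. This changes their $\mathcal X$-norms very little on average.

**Lemma 8** *Let $t=1/(\sqrt n+2)$. For $p\in\mathcal P_3^+$, $\mathbf v\in\mathcal X$ and $\|\mathbf a\|_{\mathcal X}\le t$,*

$$
p(\mathbf a)+\frac{t^2}{2}\left(\Delta p(\mathbf a)-\partial_{\mathbf v}^2p(\mathbf a)\right)\ge0. \tag{10}
$$

*Proof* For $\mathbf h\ne\mathbf o$, both points $\mathbf a\pm(1-t)\mathbf h/\|\mathbf h\|_{\mathcal X}$ lie in $\mathcal X$. Averaging $p$ over them cancels the Taylor terms of orders one and three. Hence, for every $\mathbf h\in\mathbb R^n$,

$$
\|\mathbf h\|_{\mathcal X}^2\,p(\mathbf a)+\tfrac12(1-t)^2\,\mathbf h^\top\nabla^2p(\mathbf a)\mathbf h\ge0. \tag{11}
$$

Since $\|\mathbf v\|\le1$, we may put $\beta=1/(1+\sqrt{1-\|\mathbf v\|^2})\le1$. Then $2\beta-\beta^2\|\mathbf v\|^2=1$, and so $(\mathsf E_n-\beta\mathbf v\mathbf v^\top)^2=\mathsf E_n-\mathbf v\mathbf v^\top$. The vectors $\mathbf h_i=\mathbf u_i-\beta(\mathbf u_i^\top\mathbf v)\mathbf v$ therefore satisfy

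$$
\sum_ic_i\mathbf h_i\mathbf h_i^\top=\mathsf E_n-\mathbf v\mathbf v^\top.
$$

Both $\mathbf u_i$ and $\mathbf v$ lie in $\mathcal X$, so $\|\mathbf h_i\|_{\mathcal X}\le1+|\mathbf u_i^\top\mathbf v|$. Minkowski's inequality and (3) give

$$
\Big(\sum_ic_i\|\mathbf h_i\|_{\mathcal X}^2\Big)^{1/2}\le\sqrt n+\|\mathbf v\|\le\sqrt n+1=\frac{1-t}{t}.
$$

Sum (11) over $\mathbf h=\mathbf h_i$ with weights $c_i$, use $p(\mathbf a)\ge0$, and multiply by $t^2/(1-t)^2$. This yields (10). □

**Theorem 9** *For every symmetric body $\mathcal X\subset\mathbb R^n$,*

$$
\sqrt n-2<\frac{n}{\sqrt n+2}\le R_2(\mathcal X)\le\sqrt n,
$$

$$
\sqrt n-4<\frac{n^{3/2}}{(\sqrt n+2)^2}\le R_3(\mathcal X)\le\sqrt n.
$$

*Proof* By Theorem 5 it suffices to bound $\gamma_2$ and $\gamma_3$. The strict inequalities follow by clearing denominators.

For the upper bounds, take the points $\mathbf u_i$ with

$$
p_i(\mathbf x)=\frac{c_i}{2\sqrt n}\left(1+\sqrt n\,\mathbf u_i^\top\mathbf x\right)^2. \tag{12}
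$$

Terms that are odd in $\mathbf u_i$ cancel in pairs. Thus $\sum_ip_i(\mathbf x)\mathbf u_i=\mathbf x$, and $\sum_ip_i(\mathbf x)=\sqrt n(1+\|\mathbf x\|^2)/2\le\sqrt n$ on $\mathcal X$. Hence $\gamma_3\le\gamma_2\le\sqrt n$.

For the lower bounds, let $t$ be as in Lemma 8. Split $p\in\mathcal P_3^+$ into homogeneous parts $f_0+f_1+f_2+f_3$. Note that $\Delta f_2$ is a constant and $\Delta f_3$ is a linear form. For $\mathbf a=\theta t\mathbf v$ with $\theta\in[0,1]$, inequality (10) becomes

$$
\begin{aligned}
f_0+\tfrac{t^2}{2}\Delta f_2&+\theta tf_1(\mathbf v)+\tfrac{\theta t^3}{2}(\Delta f_3)(\mathbf v)\\
&-t^2(1-\theta^2)f_2(\mathbf v)-t^3\theta(3-\theta^2)f_3(\mathbf v)\ge0.
\end{aligned} \tag{13}
$$

If $p$ is quadratic, choose $\theta=1$. This gives

$$
f_0+\tfrac{t^2}{2}\Delta f_2+tf_1(\mathbf v)\ge0, \tag{14}
$$

which is (9) with $\kappa=t$. Therefore $\gamma_2\ge nt$.

For cubics, choose $\theta\in(0,1)$ with $1-\theta^2=t\theta(3-\theta^2)$. It exists by the intermediate value theorem and depends only on $n$. Put $\eta=t^2(1-\theta^2)$ and add $\eta p(\mathbf v)\ge0$ to (13). Both nonlinear terms in $\mathbf v$ cancel, leaving

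$$
(1+\eta)f_0+\tfrac{t^2}{2}\Delta f_2+(\theta t+\eta)f_1(\mathbf v)+\tfrac{\theta t^3}{2}(\Delta f_3)(\mathbf v)\ge0.
$$

After division by $1+\eta$, this is (9) with $\kappa=(\theta t+\eta)/(1+\eta)\ge\theta t$. Finally, $1-\theta\le1-\theta^2=t\theta(3-\theta^2)\le2t$. Thus

$$
\gamma_3\ge nt(1-2t)=\frac{n^{3/2}}{(\sqrt n+2)^2}.\qquad\square
$$

Two examples, both with $n\ge2$, show how sharp the quadratic estimate is. They use the fact that (14) holds for a given $t$ and $\mathbf v$ whenever some distribution on $\mathcal X$ has mean $t\mathbf v$ and second moment matrix $t^2\mathsf E_n$. As (14) is affine in $\mathbf v$, only extreme points $\mathbf v$ need to be checked.

**Example 1** (The ball) Let $t=1/\sqrt n$ and $\|\mathbf v\|=1$. The uniform distribution on $\{\mathbf x:\|\mathbf x\|=1,\ \mathbf v^\top\mathbf x=t\}$ has the required moments. Hence $R_2(\mathcal B)=\sqrt n$.

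**Example 2** (The cross-polytope) Let $\mathcal X=\{\mathbf x:\|\mathbf x\|_1\le1\}$, $\nu=\sqrt{n-1}$ and $t=1/(1+\nu)$. For $\mathbf v=\pm\mathbf e_i$, the uniform distribution on the points $t\mathbf v\pm(1-t)\mathbf e_j$, $j\ne i$, has the required moments. So $\gamma_2\ge nt$.

Conversely, put

$$
g_i(\mathbf x)=t+\frac\nu2x_i^2-\frac1{2\nu}\sum_{j\ne i}x_j^2.
$$

On $\mathcal X$ we have $\sum_{j\ne i}x_j^2\le(1-|x_i|)^2$, and therefore

$$
g_i(\mathbf x)-|x_i|\ge\frac{\nu^2-1}{2\nu}(|x_i|-t)^2\ge0.
$$

The polynomials $(g_i\pm x_i)/2$ and the points $\pm\mathbf e_i$ form a decomposition of cost $\sum_ig_i=nt$. Consequently

$$
R_2(\mathcal X)=\frac{n}{1+\sqrt{n-1}}=\sqrt n-1+o(1).
$$

The constant $2$ in Theorem 9 thus cannot be replaced by a number below $1$.

## 5 Higher degrees and small instances

### 5.1 Rules of arbitrary degree

We use two classical facts about trigonometric polynomials of degree at most $k$.

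By the Fejér–Riesz theorem, a nonnegative one can be written as $|g(e^{\mathrm i\psi})|^2$ with an algebraic polynomial $g$ of degree at most $k$ (Szegő 1975, Sect. 1.2).

By the interpolation formula of M. Riesz (Zygmund 1959, Ch. X, Sect. 3), every such polynomial $S$, real or complex, satisfies

$$
S'(0)=k\sum_{j=1}^{2k}(-1)^{j+1}\omega_jS(\psi_j),\qquad\psi_j=\frac{(2j-1)\pi}{2k},\qquad\omega_j=\frac1{4k^2\sin^2(\psi_j/2)}.
$$

The weights $\omega_j$ sum to one. For a univariate polynomial $P$ define the average $A(P):=\sum_j\omega_jP(\sin2\psi_j)$.

**Lemma 10** *If $P$ has degree at most $k$ and is nonnegative on $[-1,1]$, then $P'(0)^2\le k^2P(0)A(P)$.*

*Proof* Write $P(\sin\psi)=|g(e^{\mathrm i\psi})|^2$ and put $S(\psi)=e^{-\mathrm ik\psi}g(e^{2\mathrm i\psi})$. Then $S$ has degree at most $k$, and $|S(\psi)|^2=P(\sin2\psi)$. Differentiating at zero gives $|P'(0)|\le|S(0)|\,|S'(0)|$. The interpolation formula and the Cauchy–Schwarz inequality give

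$$
|S'(0)|^2\le k^2\sum_j\omega_j|S(\psi_j)|^2=k^2A(P).\qquad\square
$$

**Theorem 11** *For every symmetric body $\mathcal X\subset\mathbb R^n$ and every integer $k\ge1$,*

$$
R_k(\mathcal X)\ge\frac{\sqrt n}{k},\qquad R_{\infty,k}(\mathcal X)\ge\frac n{k^2}.
$$

*Proof* For $p\in\mathcal P_k$ put $P_i(s)=p(s\mathbf u_i)$ and $\bar A(p)=\frac1n\sum_ic_iA(P_i)$. By (3),

$$
\mathbf v^\top\nabla p(\mathbf o)=\sum_ic_i(\mathbf u_i^\top\mathbf v)P_i'(0).
$$

For $p\in\mathcal P_k^+$ and $\mathbf v\in\mathcal X$, the Cauchy–Schwarz inequality and Lemma 10 yield

$$
|\mathbf v^\top\nabla p(\mathbf o)|\le\Big(\sum_ic_iP_i'(0)^2\Big)^{1/2}\le k\sqrt{n\,p(\mathbf o)\bar A(p)}\le k\sqrt n\,\frac{p(\mathbf o)+\bar A(p)}2.
$$

Apply Lemma 6 with $\mu(p)=(p(\mathbf o)+\bar A(p))/2$ and $D(p)=\nabla p(\mathbf o)/(k\sqrt n)$, and then Theorem 5. □

**Example 3** (The degree does matter) Let $\mathcal X=\mathcal B$. Normalizing (12) gives the weights

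$$
\pi_0(\mathbf x)=\frac{1-\|\mathbf x\|^2}{2},\qquad\pi_i(\mathbf x)=\frac{c_i}{2n}\left(1+\sqrt n\,\mathbf u_i^\top\mathbf x\right)^2. \tag{15}
$$

With $\mathbf u_0=\mathbf o$, they define a distribution on the points $\sqrt n\,\mathbf u_i$ with mean $\mathbf x$. The average of $h$ independent samples takes values $\mathbf m_J$, indexed by $h$-tuples $J$, with probabilities $\pi_J\in\mathcal P_{2h}^+$. Its mean is $\mathbf x$, and its expected squared norm is at most $1+n/h$. The polynomials $\|\mathbf m_J\|\pi_J$ and the points $\mathbf m_J/\|\mathbf m_J\|$, for $\mathbf m_J\ne\mathbf o$, form a decomposition. Hence

$$
R_{2h}(\mathcal B)\le\sqrt{1+n/h}.
$$

So the estimate $\sqrt n-O(1)$ does not extend to degree four. For $k\le n$, the denominator in Theorem 11 cannot be reduced below the order $\sqrt k$.

### 5.2 The size of hard instances

If $\mathcal X$ is a polytope with $N$ vertices, these form a $1$-approximation. Lemmas 3 and 4 then attain or approach the worst case with $O(N)$ variables. For general $\mathcal X$ our constructions may need exponentially many. The tensor argument of Barvinok (2003, 2014) gives a trade-off between size and ratio.

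**Theorem 12** *Let $\mathcal X\subset\mathbb R^n$ be a symmetric body and $\varepsilon>0$.*

1. *There is a centered instance with $n_2=O(n^2)$ and $b_{\infty,1}/\mathrm{opt}\ge n-\varepsilon$.*
2. *For each $j\in[1:n]$ there is a bilinear instance with $n_2\le2n^{2j}$ and $b_k/\mathrm{opt}\ge\frac1k\sqrt{j/(2e)}$ for all integers $k\ge1$.*

*Proof* The symmetric tensors of order $j$ form a space of dimension $L=\binom{n+j-1}{j}$. Apply Theorem 1 in this space, with the appropriate Euclidean structure, to $\operatorname{conv}\{\pm\mathbf x^{\otimes j}:\mathbf x\in\mathcal X\}$. The resulting contact points are extreme, so they have the form $\pm\mathbf v^{\otimes j}$ with $\mathbf v\in\mathcal X$. Collect the vectors $\pm\mathbf v$ in a set $\mathcal V$ of size at most $L(L+1)\le2n^{2j}$.

By (3), the Euclidean norm of a linear functional on this space is at most $\sqrt L$ times its largest absolute value at a contact point. Therefore

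$$
\max_{\mathbf x\in\mathcal X}|\mathbf s^\top\mathbf x|^j\le\sqrt L\max_{\mathbf v\in\mathcal V}|\mathbf s^\top\mathbf v|^j\qquad\forall\mathbf s\in\mathbb R^n.
$$

Thus $\mathcal V$ is an $a$-approximation with $a=L^{1/(2j)}\le\sqrt{2en/j}$. Lemma 3 and Theorem 11 give the second claim. For $j=1$ we have $a=\sqrt n$, and Lemma 4 with $\gamma_1=n$ gives the first. □

## 6 A semidefinite bound with a quadratic rule for the convex term

Theorem 7 shows that the affine rule for $\mathbf w$ determines the worst case of $b_{2,1}$. Bomze and Gabl impose it to avoid the quartic expression $\|\mathbf w(\mathbf x)\|^2$. One can instead keep all expressions quadratic by using a matrix sum-of-squares certificate, as in Scherer and Hol (2006).

Put $\bar{\mathbf x}=(1,\mathbf x^\top)^\top$. Let $\mathcal Q_s$ be the cone of matrix polynomials

$$
(\mathsf E_s\otimes\bar{\mathbf x})^\top\mathsf S\,(\mathsf E_s\otimes\bar{\mathbf x})+(1-\|\mathbf x\|^2)\mathsf S_0,\qquad\mathsf S\in\mathcal S_+^{s(n+1)},\quad\mathsf S_0\in\mathcal S_+^s.
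$$

Define $b_{\mathrm{SDP}}$ as the supremum of $\tau$ over quadratic maps $\mathbf z,\mathbf w$ and quadratic polynomials $g$, subject to

$$
\begin{gathered}
\mathbf d^\top\mathbf z-g-\tau\in\mathcal Q_1,\qquad
\begin{pmatrix}g&\frac12\mathbf w^\top\\ \frac12\mathbf w&\mathsf E_r\end{pmatrix}\in\mathcal Q_{r+1},\\
\left(\mathsf Q^\top\mathbf x-\mathsf F^\top\mathbf z-\mathsf G^\top\mathbf w\right)_i\in\mathcal Q_1,\quad i\in[1:n_2].
\end{gathered} \tag{16}
$$

Once the smallest ellipsoid containing $\mathcal X$ is known, this is a semidefinite program of polynomial size.

**Theorem 13** *Let $\mathcal X$ be a symmetric body whose smallest enclosing ellipsoid is $\mathcal B$. Then $b_{\mathrm{SDP}}\le b_{2,2}\le\mathrm{opt}$, and the following hold.*

1. *For bilinear instances, $b_{\mathrm{SDP}}\ge\sqrt n\,\mathrm{opt}$.*
2. *For centered instances, $b_{\mathrm{SDP}}\ge n\,\mathrm{opt}$.*
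3. *If $\mathcal X=\mathcal B$, then $b_{\mathrm{SDP}}\ge b_{2,1}$ for every instance of (1).*

*Proof* Members of $\mathcal Q_s$ are positive-semidefinite on $\mathcal B\supseteq\mathcal X$. A Schur complement gives $g\ge\frac14\|\mathbf w\|^2$ there, so (16) implies the constraints in (2).

For the first two claims, use the rules (7) with the weights (15) and with multipliers satisfying (5) at $\sqrt n\,\mathbf u_i$, $i\in\{0,\dots,m\}$. Put $g=\frac14\sum_i\pi_i\|\mathbf w_i\|^2$ and $\tau=\min_i\varphi(\sqrt n\,\mathbf u_i)$. Each expression in (16) is then a sum of the $\pi_i$ times nonnegative numbers or positive-semidefinite matrices. The form of (15) places it in the required cone. The estimates for $\tau$ are those in the proof of Lemma 2, with $\gamma=\sqrt n$.

For the last claim, take a feasible solution of (2) with $(k,\ell)=(2,1)$ and put $g=\frac14\|\mathbf w\|^2$. The block matrix equals $\mathsf H^\top\mathsf H$ for the affine matrix function $\mathsf H=(\frac12\mathbf w,\mathsf E_r)$, so it belongs to $\mathcal Q_{r+1}$. The scalar constraints hold by the S-lemma (Yakubovich 1971), which says that every quadratic nonnegative on $\mathcal B$ lies in $\mathcal Q_1$. □

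By Theorems 5 and 9, $R_{2,2}(\mathcal X)\ge n^2/(\sqrt n+2)^2$. The guarantee $n$ is therefore optimal among quadratic rules up to a factor $1+O(n^{-1/2})$.

## 7 Conclusion

For bilinear problems over a symmetric body, the worst-case ratio of quadratic decision rules is fixed by the dimension up to an additive constant. An exact copositive description of the body improves this worst case by less than $2$ over the S-lemma on its smallest enclosing ellipsoid. For centered problems with a convex term, an affine rule for that term forces the ratio $n^2$, while a quadratic rule achieves $n$. These statements concern worst cases over all descriptions of $\mathcal Y$, so exact reformulations may still help considerably on individual instances.

Two questions remain open. We do not know whether the cross-polytope minimizes $R_2$ among symmetric bodies. We also do not know whether $k$ can be replaced by $O(\sqrt k)$ in Theorem 11, which would match Example 3.
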